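# The Exact Number of Unlabeled Mixtures Needed under Component-Specific Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that recover $m$ latent components from several unlabeled mixtures usually require at least $m$ mixtures. We determine how many are needed when each component has its own conditional independence structure. For arbitrary incomplete graphs, and more generally for hierarchical models, we give an explicit combinatorial number $L^*$ such that generic nonparametric components and their mixing matrix are globally identifiable from $L$ mixtures if and only if $L\ge L^*$. This number never exceeds the number of coordinates, however many components there are. If each component has just one conditionally independent coordinate pair, two mixtures suffice, and one suffices exactly when the pairs are distinct. Each unrestricted nuisance component costs exactly one further mixture. Marginal independence on pairs behaves differently. With three or more coordinates the components do require $m$ mixtures, but the mixing matrix need not. We determine, to within one, the number of mixtures that reduces it to finitely many candidates.

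## 1 Introduction

In weakly supervised learning, the data often consist of unlabeled samples from $L$ populations that contain the same $m$ classes in unknown proportions. The differences between the populations take the place of labels. The number $L$ therefore measures the amount of supervision, and it is natural to ask how small it can be.

Kanamori, Hirose and Yamamoto [1] showed that a very weak assumption can identify the classes: each class is independent on some coordinate pair, which may depend on the class. Their method searches the affine hull of the observed mixtures. It needs a mixing matrix of full column rank, so $L\ge m$. Classical results need only one or two mixtures [2, 3, 4], but they assume independent blocks of coordinates that are common to all classes.

Our main result gives the exact number of mixtures for every component-specific graphical structure. There are only two obstructions to identifiability. In the first, $L+1$ components can all absorb one common function, so mass can be moved between them without changing any mixture. In the second, which occurs only for $L=1$, two components can exchange labels on part of the range of one coordinate. Both can be read off the graphs. When neither occurs, generic components and weights are determined globally. They are unique among all models with no more parameters, so the graphs and the number of components need not be known.

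Our second result allows additional components on which nothing is assumed. Our third concerns the marginal independence model of [1] with $L<m$. There the components are lost, but the mixing matrix can often still be recovered.

Section 2 discusses earlier work. Section 3 states the exact thresholds, Section 4 treats marginal independence, Section 5 gives an estimator for finite alphabets, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Learning from several unlabeled mixtures.** Lu et al. [5] studied the minimal supervision for binary classification and showed that two unlabeled sets with known priors permit unbiased risk estimation. Decontamination under irreducibility [6] and latent label shift [7] allow unknown weights but assume full column rank. Hirose et al. [8] replaced irreducibility by conditional independence for two classes, and [1] introduced component-specific marginal independence for $m$ classes. We adopt the component-specific viewpoint of [1] and drop the rank condition. The components then generally lie outside the span of the observations.

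**Multi-view latent variable models.** Two conditionally independent views can suffice with two populations [2]. With one population, two views fail and three suffice [3, 4], by Kruskal's theorem [9]. These results require a partition of the coordinates shared by all components. Their thresholds are special cases of our formula, although they also provide explicit rank conditions where we assume genericity.

**Mixtures of graphical models.** Sufficient conditions are known for mixtures of Markov chains [10], and for graphs whose union has an isolated node and small separators [11]. Stanghellini and Vantaggi [12] studied local identifiability with one binary hidden variable. Alexandr, Coons and Sturma [13] proved local identifiability for two components with a common decomposable graph that is not a clique star. Label swapping within strata appears in [14]. Several of these results cover small alphabets, which ours do not. Our criterion is necessary and sufficient, is global, and applies to any graphs and any $m$ and $L$.

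**Geometric methods for identifiability.** Comparing the tangent spaces of two decompositions of a generic point is standard for secant varieties [15, 16]. Our deletion of one state at a time resembles Tanigawa's argument that vertex-redundant rigidity implies global rigidity [17]. We compute tangent spaces using the quadratic phases familiar from mutually unbiased bases [18]. Section 4 uses a subspace intersection formula of Brakensiek, Gopi and Makam [19].

## 3 Identifiability from Component-Specific Independence

### 3.1 Observed mixture models

Let $(\mathcal X_s,\mu_s)$, $s\in[d]$, be standard Borel probability spaces. Either all are finite with full support (the *finite case*) or all are nonatomic (the *nonparametric case*). Densities are taken with respect to $\mu=\bigotimes_s\mu_s$ on $\mathcal X=\prod_s\mathcal X_s$.

A *structure* is a family $\Delta$ of subsets of $[d]$ that contains all singletons and is closed under taking subsets. Its members are *faces* and its maximal members are *facets*. Let $\mathcal E_\Delta$ be the set of probability densities
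$$p(x)\propto\prod_{B\text{ a facet of }\Delta}f_B(x_B),$$
where the $f_B$ are positive and measurable. The main example is the family of cliques of a graph. Then $\mathcal E_\Delta$ is the undirected graphical model, and a missing edge $\{s,t\}$ means that $X_s$ and $X_t$ are independent given the other coordinates.

Fix a *pattern* $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_m)$ with $m\ge2$ and $[d]\notin\Delta_i$ for all $i$. We observe
$$\boldsymbol U=\Theta\boldsymbol p=\sum_{i=1}^m\boldsymbol\theta_i\,p_i,\qquad p_i\in\mathcal E_{\Delta_i},$$
where $\Theta$ is an unknown $L\times m$ row-stochastic matrix with columns $\boldsymbol\theta_i$.

A statement holds *generically* if it holds almost surely under every prior with the following properties:

- $\Theta$ has a density on the row-stochastic matrices and is independent of the factors $f_{i,B}$.
- The random functions $\log f_{i,B}$ are jointly measurable and almost surely bounded.
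- Any finitely many of the variables $f_{i,B}(x_B)$, with distinct $(i,B,x_B)$, have a joint Lebesgue density.

In the finite case this means Lebesgue-almost everywhere. On $[0,1]^d$, independent Matérn Gaussian processes for the $\log f_{i,B}$ are an example.

Every mixture is trivially explained by unrestricted components, so unknown patterns can be identified only through parsimony. In the finite case, define
$$D(\boldsymbol\Delta)=\sum_{i}\Big(L-1+\sum_{A\in\Delta_i}\prod_{s\in A}(|\mathcal X_s|-1)\Big).$$
The model has $D(\boldsymbol\Delta)-L$ free parameters. A finite tuple of structures $\boldsymbol\Delta'$, of any length, is *no larger* than $\boldsymbol\Delta$ if $D(\boldsymbol\Delta')\le D(\boldsymbol\Delta)$. In the nonparametric case we require this inequality with every $|\mathcal X_s|$ replaced by $n$, for all large $n$.

### 3.2 The exact number of mixtures

**Definition 1.** A *packing* is a set $I\subseteq[m]$ together with disjoint nonempty sets $S_i\subseteq[d]$, $i\in I$, such that for every $i\in I$:

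1. $[d]\setminus S_i$ is a face of $\Delta_i$;
2. no face of $\Delta_i$ meets both $S_i$ and some $S_j$ with $j\in I\setminus\{i\}$.

Let $\nu$ be the largest value of $|I|$. Let $H_i$ be the intersection of all facets of $\Delta_i$. For a graph, this is the set of vertices adjacent to all others. Components $i\ne j$ are *twins* if $\Delta_i=\Delta_j$ and $H_i\neq\emptyset$. Put
$$L^*=\begin{cases}2&\text{if $\nu=1$ and there are twins},\\ \nu&\text{otherwise.}\end{cases}$$

Since the $S_i$ are disjoint and $m,d\ge2$, we have $1\le L^*\le\min(m,d)$. Let $N$ be the sum over $i$ of the number of facets of $\Delta_i$, and put
$$n_0=2\,(2m^\nu N)^{2\nu+2}.$$

**Theorem 1.** *Consider the nonparametric case, or the finite case with $|\mathcal X_s|\ge n_0$ for all $s$. The following statements hold generically.*

*(a) Suppose that $L\ge L^*$. Let $\Theta'\boldsymbol p'=\Theta\boldsymbol p$ almost everywhere, where $p'_k\in\mathcal E_{\Delta'_k}$ for $k\in[m']$ and $\boldsymbol\Delta'$ is no larger than $\boldsymbol\Delta$. Then $m'=m$, and after a permutation of labels $\Delta'_i=\Delta_i$, $\boldsymbol\theta'_i=\boldsymbol\theta_i$ and $p'_i=p_i$ almost everywhere.*

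*(b) Suppose that $L<L^*$. Then $\boldsymbol U$ has another decomposition with the same pattern and a different set of components.*

The proof is in Appendix A. Only the true decomposition is assumed generic. The competing one need not be generic, smooth or bounded.

**Corollary 1.** *The threshold takes the following values.*

1. *If each graph is complete except for one edge, then $L^*=1$ when the missing edges are distinct, and $L^*=2$ otherwise.*
2. *If each graph is a spanning tree and $d\ge3$, then $L^*=1$ unless two components have the same star, in which case $L^*=2$.*
3. *If each component is a product over its own partition of $[d]$, then $L^*$ is the largest number of blocks, taken from distinct components, with pairwise disjoint complements.*
4. *If all components have the same graph, then $L^*=2$ when that graph has a vertex adjacent to all others or is a disjoint union of two cliques. Otherwise $L^*=1$.*

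**Remark 1.** In the nonparametric case, all patterns in item 1 with a given $m$ have the same size. Theorem 1 therefore also identifies which pair is independent in each class. The same holds for the trees in item 2.

**Remark 2.** The bound $L^*\le d$ is attained. Let $m=d$, and let $X_i$ be independent of the other coordinates under $p_i$. Each component keeps its structure when we add a small multiple of $\prod_jp_j(x_j)$. If $L<d$, the multiples can be taken from the kernel of $\Theta$. On the other hand, $d$ mixtures identify any number of components of these $d$ types.

### 3.3 Unrestricted components

As in the partial recovery setting of [1], some classes may satisfy no constraint. Add $m_0$ components whose structure is the power set of $[d]$, so that $\Theta$ has $m+m_0$ columns. The numbers $L^*$ and $n_0$ still refer to the first $m$ components.

**Theorem 2.** *Consider the nonparametric case, or the finite case with $|\mathcal X_s|\ge n_0+m_0$ for all $s$. Among decompositions with the given structures, the set $\{p_1,\dots,p_m\}$ is generically identifiable if and only if $L\ge L^*+m_0$.*

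The proof is in Appendices A.4 and A.5.

## 4 Recovery of Mixing Weights under Marginal Independence

We now turn to the model of [1]. For each coordinate pair, the components in a given set $R_{st}\subseteq[m]$ satisfy $p_i(x_s,x_t)=p_{is}(x_s)p_{it}(x_t)$, where $p_{is}$ denotes a univariate marginal. No other independence is assumed. Write $J_{st}=[m]\setminus R_{st}$.

Suppose that $d\ge3$, $L<m$, and the components are bounded away from zero. Then they are not identifiable. Indeed, take $0\neq v\in\ker\Theta$ and a bounded $g\neq0$ whose bivariate marginals all vanish, and replace $p_i$ by $p_i+\varepsilon v_ig$. The requirement $L\ge m$ in [1] is thus necessary for the components. We show that it is not necessary for $\Theta$.

**Assumption 1.**

1. Each $p_i$ is bounded away from zero and infinity.
2. For each $s$, the marginals $p_{1s},\dots,p_{ms}$ are linearly independent.
3. If $\sum_i\beta_ip_i(x_s,x_t)$ is a sum of at most $m$ product functions, then $\beta_j=0$ for all $j\in J_{st}$.

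Conditions 2 and 3 strengthen the subset-rank and no-cancellation conditions of [1].

Call a pair *resolved at level $L$* if $|J_{st}|\le L-2$. Let $V_L$ be the set of coordinates that belong to a resolved pair. For $s\in V_L$, let $J_s$ be the intersection of the sets $J_{st}$ over the resolved pairs containing $s$. Let $L^\dagger$ be the least $L$ such that $V_L\ne\emptyset$ and
$$\sum_{a=1}^k\Big|\bigcap_{s\in P_a}J_s\Big|\le(k-1)L\quad\text{for every partition }P_1,\dots,P_k\text{ of }V_L. \tag{C$_L$}$$
Put $L^\dagger=\infty$ if there is no such $L$. For $k=1$, the condition says that every component is independent on some resolved pair.

**Theorem 3.** *Let $L<m$, let Assumption 1 hold, and let $\Theta$ lie outside a Lebesgue null set. Consider all decompositions of $\boldsymbol U$ into $m$ components that satisfy the given marginal independences.*

*(a) If $L\ge L^\dagger$, only finitely many mixing matrices occur. If in addition $J_s=\emptyset$ for some $s\in V_L$, the mixing matrix is unique up to the order of its columns.*

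*(b) If $L\le L^\dagger-2$, a continuum of mixing matrices occurs.*

The proof is in Appendix B.

**Remark 3.** Suppose that $J_{12}$ and $J_{13}$ are disjoint and each has at most $k$ elements, with $k+2<m$. Then $k+2$ mixtures identify all of $\Theta$, however large $m$ is. No pair needs to be independent in all classes.

## 5 Estimation with Minimum Distance

Consider the finite case of Section 3.2. Let $\widehat{\boldsymbol U}$ consist of the empirical densities of $n$ independent draws from each mixture. Select a pattern of least size $D$ whose model comes within Euclidean distance $n^{-1/4}$ of $\widehat{\boldsymbol U}$. Within that model, let $(\widehat\Theta,\widehat{\boldsymbol p})$ minimize the distance to $\widehat{\boldsymbol U}$ up to an error of $1/n$.

**Theorem 4.** *Under the assumptions of Theorem 1(a), generically, the selected pattern is a permutation of $\boldsymbol\Delta$ with probability tending to one. After relabeling,*
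$$\|\widehat\Theta-\Theta\|+\|\widehat{\boldsymbol p}-\boldsymbol p\|=O_p(n^{-1/2}).$$

The proof is in Appendix C.

## 6 Concluding Remarks

For component-specific graphical structures, the number of unlabeled mixtures needed is the packing number $\nu$, with one exception at $\nu=1$. It is bounded by the number of coordinates and is often one or two. Under pairwise marginal independence with at least three coordinates, full rank is necessary for the components but not for the weights.

Several questions remain open. Theorems 1 and 2 are generic statements, and their alphabet bound is large. The estimator of Section 5 is not known to be computable in polynomial time. Theorem 3 leaves the case $L=L^\dagger-1$ undecided, and in general it gives finiteness rather than uniqueness.

## Appendix A. Proofs of the Results in Section 3

In A.1–A.3, $\mathcal X$ is a finite grid with all sides at least $n_0$, and $L\ge L^*$. We drop all normalizations. The parameters are vectors $\boldsymbol\theta_i\in\mathbb R^L$ and positive numbers $f_{i,B}(x_B)$. We put $p_i=\prod_Bf_{i,B}$ and $z_i=\boldsymbol\theta_ip_i$.

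Let $F_A$ be the space of functions depending only on $x_A$, and let $F_\Delta=\sum_{A\in\Delta}F_A$. Its dimension is $\sum_{A\in\Delta}\prod_{s\in A}(|\mathcal X_s|-1)$. The tangent spaces of the components, and their sum, are
$$T_i=\{(\boldsymbol\theta_i\phi+\boldsymbol\eta)p_i:\ \phi\in F_{\Delta_i},\ \boldsymbol\eta\in\mathbb R^L\},\qquad T=\sum_iT_i .$$
Each $\Delta_i$ has at least two facets, so every facet strictly contains $H_i$.

### A.1 Mixed differences

A *mixed difference over $A$* takes the difference between two states in each coordinate of $A$. If $A\notin\Delta$, every such operator annihilates $F_\Delta$.

**Lemma 1.** *Suppose that $\phi F_C\subseteq F_\Delta$.*

*(a) If $\phi\ne0$, then $C\in\Delta$.*

*(b) If $C$ is a facet of $\Delta$, then $\phi\in F_C$.*

*Proof.* For each $a\in\mathcal X_C$, the function $\phi\,1[x_C=a]$ lies in $F_\Delta$ and has $\phi(a,\cdot)$ as a mixed difference over $C$. This gives (a). In (b), $C\cup\{s\}\notin\Delta$ for all $s\notin C$, so every further difference in $x_s$ vanishes. ∎

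### A.2 Independence of the tangent spaces

By Bertrand's postulate there is a prime $n_1$ with $(2m^\nu N)^{2\nu+2}<n_1<n_0$.

**Lemma 2.** *For almost every parameter, the following hold on every subgrid whose sides are all at least $n_1$.*

*(a) If $w_i\in T_i$ and $\sum_iw_i$ vanishes on the subgrid, then every $w_i$ vanishes there.*

*(b) The same is true for scalar functions $w_i\in p_iF_{H_i}$.*

*Proof.* Every such subgrid is a union of subgrids with all sides equal to $n_1$. It suffices to treat one of these, which we identify with $\mathbb F_{n_1}^d$.

When $\theta_{1i}\ne0$, each element of $T_i$ has a unique representation with $\eta_1=0$. Both claims then assert full column rank for a matrix whose entries are polynomials in the parameters. It is therefore enough to verify them at one complex parameter value. Let $\omega$ be a primitive $n_1$-th root of unity, and take
$$\boldsymbol\theta_i=(1,i,\dots,i^{L-1})^T,\qquad p_i=\omega^{\,iQ_i},\qquad Q_i(x)=\sum_sx_s^2+\sum_{s<t,\ \{s,t\}\in\Delta_i}x_sx_t .$$
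We work in complex $L^2$ with the uniform probability measure and put $\epsilon=n_1^{-1/2}$. For $B\in\Delta_i$, let $P_{i,B}$ be the orthogonal projection onto $p_iF_B$. For fixed $i$ these projections commute, since they are conditional expectations conjugated by the unimodular function $p_i$.

*Step 1: projections of different components commute or are nearly orthogonal.* For $i\ne j$, call $(i,B)$ and $(j,C)$ *compatible* if every face of $\Delta_i\cup\Delta_j$ lies in $B$ or in $C$.

If they are compatible, then $p_i\bar p_j=f\bar g$ with unimodular $f\in F_B$ and $g\in F_C$. With $e=p_i\bar f=p_j\bar g$, the two ranges are $eF_B$ and $eF_C$. Hence the projections commute.

If they are incompatible, we claim that
$$|\langle p_if,p_jg\rangle|\le\epsilon\|f\|\|g\|\qquad(f\in F_B,\ g\in F_C). \tag{1}$$
Suppose first that some $s$ lies outside $B\cup C$. The coefficient of $x_s^2$ in $iQ_i-jQ_j$ is nonzero, so the average of $p_i\bar p_j$ over $x_s$ is a Gauss sum of modulus $\epsilon$. Otherwise, $\Delta_i\cup\Delta_j$ contains a pair $\{s,t\}$ with $s\in B\setminus C$ and $t\in C\setminus B$. The coefficient $c$ of $x_sx_t$ is $i$, $-j$ or $i-j$, hence nonzero. Fix the other coordinates. Unitarity of the Fourier matrix gives
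$$|\mathbb E_{x_s,x_t}\,a(x_s)b(x_t)\omega^{cx_sx_t}|\le\epsilon\|a\|\|b\|$$
for all $a$ and $b$, and the remaining phases can be absorbed into $a$ and $b$. In both cases, the Cauchy–Schwarz inequality over the other coordinates gives (1).

The pairs $(i,H_i)$ and $(j,H_j)$ are incompatible. Otherwise every facet of $\Delta_i$ would lie in $H_j$, forcing $H_j=[d]$. Since $m\epsilon\le1/2$, unit vectors taken one from each $p_iF_{H_i}$ have a Gram matrix with least eigenvalue at least $1/2$. This proves (b), and it applies in particular to $p_1,\dots,p_m$.

*Step 2: scalar consequences of a relation.* Write a relation as
$$\sum_i(\boldsymbol\theta_ih_i+\boldsymbol\eta_ip_i)=0,\qquad h_i\in p_iF_{\Delta_i},\quad h_i\perp p_i,\quad\boldsymbol\eta_i\in\mathbb C^L,$$
and put $a_0=\max_i\|h_i\|$. For any ordering $B_1,\dots,B_{N_i}$ of the facets of $\Delta_i$,
$$h_i=\sum_{r=1}^{N_i}P_{i,B_r}\prod_{l<r}(1-P_{i,B_l})\,h_i, \tag{2}$$
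and each term has norm at most $a_0$. For $j\ne i$, the pair $(j,\emptyset)$ is incompatible with every $(i,B)$. Thus $|\langle h_i,p_j\rangle|\le N_i\epsilon a_0$ for all $i,j$.

Put $K=m^{\nu-1}N$. Let $\chi$ be a polynomial of degree less than $L$ with $|\chi|\le m^{\nu-1}$ on $[m]$. By the relation, $y=\sum_i\chi(i)h_i$ lies in the span of the $p_j$. Also $|\langle y,p_j\rangle|\le K\epsilon a_0$. The Gram bound gives
$$\Big\|\sum_i\chi(i)h_i\Big\|\le\sqrt{2m}\,K\epsilon a_0. \tag{3}$$

*Step 3: induction over packings.* Consider families $\mathcal F$ of pairwise compatible pairs $(i,B)$, with distinct indices $i$ and with $B$ a facet of $\Delta_i$. The complements of these facets form a packing, so $|\mathcal F|\le\nu$. Let $P_{\mathcal F}$ be the product of the corresponding commuting projections, and define
$$a_r=\max_{|\mathcal F|=r}\ \max_j\|P_{\mathcal F}h_j\|,$$
with $a_r=0$ if there is no such family. This agrees with the definition of $a_0$, and $a_{\nu+1}=0$.

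Fix $\mathcal F$ of size $r\le\nu$. Suppose first that $j$ is not an index of $\mathcal F$. In (2), list first the facets $B$ for which $(j,B)$ is compatible with all of $\mathcal F$. Their projections commute with $P_{\mathcal F}$, so after applying $P_{\mathcal F}$ each of their terms has norm at most $a_{r+1}$. By (1), each other term has norm at most $\epsilon a_0$. Hence
$$\|P_{\mathcal F}h_j\|\le N_j(a_{r+1}+\epsilon a_0). \tag{4}$$

Now let $j$ be an index of $\mathcal F$. Take $\chi(t)=\prod_l(t-l)$, where $l$ runs over the other indices of $\mathcal F$. Its degree is $r-1<L$, it satisfies $|\chi|\le m^{\nu-1}$ on $[m]$, and $|\chi(j)|\ge1$. Apply $P_{\mathcal F}$ to the sum in (3) and bound the terms with indices outside $\mathcal F$ by (4). Together with (4) itself, and since $1+\sqrt{2m}\le2m$, this gives
$$a_r\le K(a_{r+1}+2m\epsilon a_0).$$
Iterating and using $K\ge2$,
$$a_0\le4mK^{\nu+1}\epsilon\,a_0\le(2m^\nu N)^{\nu+1}\epsilon\,a_0 .$$
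The last coefficient is less than one. So all $h_i$ vanish, and then all $\boldsymbol\eta_i$ vanish because the $p_i$ are linearly independent. ∎

From now on the parameter satisfies Lemma 2. Then $T=\bigoplus_iT_i$, and we write $w_i$ for the $i$th part of $w\in T$.

**Lemma 3.** *If $w\in T$, $C\subseteq[d]$ and $wF_C\subseteq T$, then $w_iF_C\subseteq T_i$ for all $i$.*

*Proof.* For $a\in\mathcal X_C$, put $w^a=w\,1[x_C=a]\in T$. For each $s\in C$, it vanishes on the subgrid $\{x_s\ne a_s\}$. By Lemma 2(a), so do its parts. Thus $w^a_i$ is supported on $\{x_C=a\}$. Since $w_i=\sum_aw_i^a$, we obtain $w_i\,1[x_C=a]=w^a_i\in T_i$. ∎

### A.3 Global uniqueness on a finite grid

**Proposition 1.** *Let $D(\boldsymbol\Delta')\le D(\boldsymbol\Delta)$. For almost every parameter the following holds. If*
$$z:=\sum_{i=1}^mz_i=\sum_{k=1}^{m'}u_k,\qquad u_k=\boldsymbol\theta'_kq_k,\quad\boldsymbol\theta_k'\in\mathbb R^L,\quad q_k>0,\quad\log q_k\in F_{\Delta'_k},$$
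*then the pairs $(u_k,\Delta'_k)$ are a permutation of the pairs $(z_i,\Delta_i)$.*

*Proof.* *Step 1: both decompositions parametrize the same manifold.* We use standard facts about semialgebraic sets [20]. The tuples $(z_i)$ and $(u_k)$ range over semialgebraic sets $X$ and $X'$, of dimensions $D=D(\boldsymbol\Delta)$ and $D(\boldsymbol\Delta')$. These sets are manifolds where all weight vectors have nonzero first entry, and the remaining points form a set of smaller dimension.

Let $Z$ and $Z'$ be the Zariski closures of their images under summation. They are irreducible, because they have polynomial parametrizations. By Lemma 2(a), $\dim Z=D$. If $Z\not\subseteq Z'$, then $z\notin Z'$ for almost every parameter, and there is nothing to prove. Otherwise $Z=Z'$ and $D(\boldsymbol\Delta')=D$.

Remove from $Z$ its singular points and the images of the lower-dimensional sets just mentioned. Also remove the images of points where either summation map has rank below $D$. By the semialgebraic Sard theorem, the removed set has dimension less than $D$, so $z$ avoids it for almost every parameter. Both summation maps are then local diffeomorphisms onto a neighborhood of $z$ in $Z$. Consequently
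$$T_zZ=T=\bigoplus_iT_i=\bigoplus_kT'_k,$$
where $T'_k$ is the tangent space at $u_k$. Write $w'_k$ for the part of $w\in T$ in $T'_k$.

Let $\mathrm{II}$ be the second fundamental form of $Z$ at $z$. It is symmetric and bilinear, and it equals, modulo $T$, the mixed second derivative of any two-parameter family in $Z$ with the given first derivatives. Choose curves $z_j(t)$ with velocities $w_j$, and consider $\sum_jz_j(t)+z_i(t)(e^{t'\psi}-1)$. This family, and its analogue for the other decomposition, give
$$\mathrm{II}(w,z_i\psi)\equiv w_i\psi\quad(\psi\in F_{\Delta_i}),\qquad
\mathrm{II}(w,u_k\psi)\equiv w'_k\psi\quad(\psi\in F_{\Delta'_k})\pmod T. \tag{5}$$

*Step 2: the form of $u_k$.* The second identity in (5) with $\psi=1$ gives $\mathrm{II}(u_k,\cdot)=0$. Let $u_{ki}$ be the part of $u_k$ in $T_i$. The first identity now gives $u_{ki}F_{\Delta_i}\subseteq T$, and Lemma 3 improves this to $u_{ki}F_{\Delta_i}\subseteq T_i$.

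Write $u_{ki}=(\boldsymbol\theta_i\phi+\boldsymbol\eta)p_i$. Modulo $\boldsymbol\theta_i$, every element of $T_i/p_i$ is a constant vector. Multiplying by a nonconstant $\psi\in F_{\Delta_i}$ therefore shows that $\boldsymbol\eta\in\mathbb R\boldsymbol\theta_i$. Thus $u_{ki}=z_i\phi_{ki}$ with $\phi_{ki}F_{\Delta_i}\subseteq F_{\Delta_i}$. Lemma 1(b), applied to each facet, yields
$$u_k=\sum_iz_i\phi_{ki},\qquad\phi_{ki}\in F_{H_i},\qquad\sum_k\phi_{ki}=1 . \tag{6}$$
The last identity is the $i$th part of $\sum_ku_k=z$.

Call $i$ *active* for $k$ if $\phi_{ki}\ne0$. Each $k$ has an active index, because $u_k\neq0$. Since $u_kF_{\Delta'_k}\subseteq T$, Lemmas 3 and 1(a) give
$$\phi_{ki}F_{\Delta'_k}\subseteq F_{\Delta_i},\qquad\text{and}\qquad\Delta'_k\subseteq\Delta_i\ \text{ if $i$ is active for $k$}. \tag{7}$$

*Step 3: one active index when $L\ge2$.* The matrix $u_k=\sum_i\boldsymbol\theta_i(p_i\phi_{ki})$ has rank one. The nonzero functions $p_i\phi_{ki}$ are linearly independent by Lemma 2(b). For almost every parameter, no two $\boldsymbol\theta_i$ are proportional. Hence exactly one index is active.

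*Step 4: one active index when $L=1$.* Here there are no twins. Let $k\ne l$, $C\in\Delta'_k$, $C'\in\Delta'_l$, $\psi\in F_C$ and $\psi'\in F_{C'}$. Evaluate $\mathrm{II}(u_k\psi,u_l\psi')$ by both identities in (5), using (7). The result is
$$\Big(\sum_iz_i\phi_{ki}\phi_{li}\Big)\psi\psi'\in T.$$
The $i$th summand in parentheses lies in $T_i$, and the products $\psi\psi'$ span $F_{C\cup C'}$. By Lemmas 3 and 1(a),
$$\phi_{ki}\phi_{li}\ne0\ \Longrightarrow\ C\cup C'\in\Delta_i. \tag{8}$$

Since $L=1$, we have $T=\sum_ku_kF_{\Delta'_k}$. Taking $i$th parts gives $F_{\Delta_i}=\sum_k\phi_{ki}F_{\Delta'_k}$. Fix a facet $B$ of $\Delta_i$ and a value $a$ of $x_{H_i}$. On the slice $x_{H_i}=a$, some element of $F_{\Delta_i}$ has a nonzero mixed difference over $B\setminus H_i$. So some $k$ has $\phi_{ki}(a)\ne0$ and $B\setminus H_i\in\Delta'_k$.

Suppose also that $\phi_{li}(a)\ne0$ for some $l\ne k$, and choose $s\notin B$. By (8), $(B\setminus H_i)\cup\{s\}\in\Delta_i$. A facet containing this set also contains $H_i$, and hence $B\cup\{s\}$. This contradicts the maximality of $B$. By (6), every $\phi_{ki}$ therefore takes values in $\{0,1\}$.

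There are only finitely many tuples of such functions. For each tuple, the condition $\log|\sum_iz_i\phi_{ki}|\in F_{\Delta'_k}$ is given by polynomial equations in the parameters, wherever the sum has no zeros. After discarding a null set, we may assume that these equations hold at our parameter only if they hold identically.

Because $u_k$ has no zeros, at each point some $\phi_{ki}$ equals one. Thus, for all positive parameters, $u=\sum_iz_i\phi_{ki}$ is positive and $\log u\in F_{\Delta'_k}$. Replace $z_i$ by $z_ie^{t\psi}$, with $\psi\in F_{\Delta_i}$, and differentiate in $t$. This gives
$$(z_i\phi_{ki}/u)\,F_{\Delta_i}\subseteq F_{\Delta'_k}.$$
By Lemma 1(a) and (7), $\Delta_i=\Delta'_k$ for every active $i$.

Suppose that $i\ne j$ are both active for $k$. They are not twins, so $H_i=H_j=\emptyset$. Hence $\phi_{ki}=\phi_{kj}=1$, and $\phi_{li}=\phi_{lj}=0$ for $l\neq k$. Every $w=\sum_lu_l\psi_l\in T$ then has $w_i=z_i\psi_k$ and $w_j=z_j\psi_k$. This fails for $w=z_i$. So exactly one index is active.

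*Step 5: conclusion.* Let $i=i(k)$ be the active index of $k$. By (6), $\log q_k-\log p_i\in F_{H_i}$. For almost every parameter, $\log p_i$ has a nonzero mixed difference over each facet $B$ of $\Delta_i$. So does $\log q_k$, because $B\not\subseteq H_i$. Hence $B\in\Delta'_k$, and (7) gives $\Delta'_k=\Delta_{i(k)}$.

By (6), the map $k\mapsto i(k)$ is onto. Since $D(\boldsymbol\Delta')=D(\boldsymbol\Delta)$, it is a bijection. Then (6) gives $\phi_{k,i(k)}=1$. ∎

### A.4 Sufficiency in Theorems 1 and 2

*Proof of Theorem 1(a).* There are countably many $\boldsymbol\Delta'$, so we fix one. On a finite grid,
$$\boldsymbol\theta_ip_i=(\boldsymbol\theta_i/\zeta_i)\prod_Bf_{i,B},$$
where $\zeta_i$ is the normalizing constant. The conclusion of Proposition 1 is unchanged if the rows of the weight matrix are multiplied by positive numbers. Multiply them by independent uniform variables $c_\ell\in[1,2]$. Given the factors, the matrix $(c_\ell\theta_{\ell i}/\zeta_i)$ has a Lebesgue density, and the factor values on the grid also have a density. The conclusion of Proposition 1 thus holds almost surely. Summing over $\mathcal X$ against $\mu$ separates the weights from the densities, which proves the finite case.

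In the nonparametric case, draw independent $\xi_{s,r}\sim\mu_s$ for $s\in[d]$ and $r\ge1$. Consider the grids $\prod_s\{\xi_{s,1},\dots,\xi_{s,n}\}$. By Fubini's theorem, almost every parameter has the following property: for almost every $\xi$, the conclusion of Proposition 1 holds on all large grids.

Fix such a parameter and any competing decomposition. Each grid point has law $\mu$. So, for almost every $\xi$, the two decompositions have the same sum at all grid points. On each large grid, some permutation matches the structures and the weighted components. One permutation works for infinitely many $n$, and hence at all the points $(\xi_{1,r},\dots,\xi_{d,r})$.

These points are an i.i.d. sample from $\mu$. If every structure-preserving permutation failed on a set of positive measure, the sample would almost surely meet all these sets. Therefore one permutation gives $\boldsymbol\theta'_ip'_i=\boldsymbol\theta_ip_i$ almost everywhere. Integration gives $\boldsymbol\theta'_i=\boldsymbol\theta_i$, and then $p'_i=p_i$. ∎

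*Proof of sufficiency in Theorem 2.* Work without normalization on a grid with sides at least $n_0+m_0$. Let $W$ and $W'$ be the spans of the unrestricted columns of $\Theta$ and $\Theta'$. Let $Y$ be the set of linear combinations of one function from each of the $m$ restricted models. It is closed under scaling, and
$$\dim Y\le\sum_{i\le m}\dim F_{\Delta_i}\le N|\mathcal X|/n_0\le|\mathcal X|/2.$$

If $\boldsymbol r\perp W'$, then $\boldsymbol r^T\boldsymbol U\in Y$. If also $\boldsymbol r^T\boldsymbol\theta_j\ne0$ for some $j>m$, then $p_j\in Y+\operatorname{span}\{p_l:l\ne j\}$. This set has dimension less than $|\mathcal X|$, so the event has probability zero. Thus $W\subseteq W'$, and equality holds because $\dim W=m_0$.

Now reduce both decompositions modulo $W$. Given $W$, the reduced weights have a density on a space of dimension $L-m_0\ge L^*$. Proposition 1, which allows signed weights, applies. The preceding transfer argument identifies $p_1,\dots,p_m$ up to order. ∎

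### A.5 Necessity in Theorems 1 and 2

We treat both theorems together, with $m_0=0$ for Theorem 1. Generically, any $L$ or fewer columns of $\Theta$ are linearly independent. Also, generically, no ratio $p_i/p_j$ with $i\neq j$ is constant on a set $\{x_s\in A\}$ of positive measure. This follows from Fubini's theorem, since the ratio almost surely takes different values at any two given distinct points.

*Case $L<\nu+m_0$.* Take a packing with $|I|=\nu$. If $\nu\ge2$, let $b_i$ be the product of those factors of $p_i$ whose facet meets $S_i$, and put $h=\prod_{j\in I}b_j$. For $j\ne i$, the function $b_j$ does not depend on $x_{S_i}$. Hence $h/p_i$ is a bounded function of $x_{[d]\setminus S_i}$, and $[d]\setminus S_i\in\Delta_i$. If instead $I=\{i\}$, take $h=p_ig(x_1)$ with $g$ bounded and nonconstant.

In either case, for small $|t|$, the function $p_i+th$ is positive and has the required structure for every $i\in I$ and every unrestricted $i$. The corresponding $\nu+m_0>L$ columns satisfy a relation $\sum_iv_i\boldsymbol\theta_i=0$ with all $v_i\ne0$. Replace these $p_i$ by $p_i+tv_ih$, and move the normalizing constants into the columns. The mixtures are unchanged, so the rows still sum to one. For some $i\in I$, $h$ is not proportional to $p_i$. We obtain a continuum of different component sets.

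*Case $\nu=1$, $L=m_0+1$, with twins $i,j$.* Write $\boldsymbol\theta_j=a\boldsymbol\theta_i+\sum_{l>m}c_l\boldsymbol\theta_l$. Choose $s\in H_i$ and a set $A$ with $0<\mu_s(A)<1$. If $a>0$, exchange $p_i$ and $ap_j$ on $\{x_s\in A\}$, and call the results $\tilde p_i$ and $a\tilde p_j$. Both have structure $\Delta_i$, because every facet contains $s$. Neither is proportional to an original component.

Put $\tilde p_l=p_l+c_l(p_j-\tilde p_j)$ for $l>m$. The mixtures are unchanged, and we renormalize as before. If $m_0=0$, then $a>0$ always. If $m_0>0$, we need $a>0$ and $\tilde p_l>0$. Both hold when $\boldsymbol\theta_j$ is close enough to $\boldsymbol\theta_i$, which has positive probability for uniformly distributed $\Theta$. So generic identifiability fails. ∎

### A.6 Proof of Corollary 1

1. In a packing with $|I|\ge2$, the $i$th graph has no edge between $S_i$ and $\bigcup_{j\ne i}S_j$. These two sets must be the endpoints of its missing edge. So $|I|=2$ and both graphs miss the same edge. Conversely, a shared missing edge gives such a packing. Twins also share their missing edge.
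2. For two members of a packing, the complements of $S_i$ and $S_j$ have at most two vertices each, and every edge of either tree is one of these complements. So $d=3$ and both trees are the same path, which is a star. A packing of size three would force an isolated vertex. Twins are exactly identical stars.
3. Here $H_i=\emptyset$. In a packing, enlarging $[d]\setminus S_i$ to a block keeps the complements disjoint. Conversely, blocks with disjoint complements satisfy Definition 1.
4. A packing of size two exists exactly when the graph is the union of two cliques. If the cliques intersect, a common vertex is adjacent to all others, and any such vertex makes the components twins. In a packing of size three, $S_2\cup S_3$ would lie in the clique $[d]\setminus S_1$, contradicting condition 2 of Definition 1. ∎

## Appendix B. Proof of Theorem 3

We use two published results.

**Kruskal's theorem, special case [9].** Suppose that $\{a_i\}_{i\le r}$ and $\{b_i\}_{i\le r}$ are each linearly independent, and that the $c_i$ are pairwise linearly independent. Then every expression of $\sum_ia_i\otimes b_i\otimes c_i$ as a sum of $r$ product tensors has the same terms.

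**Generic intersections [19].** Put $W(J)=\operatorname{span}\{\boldsymbol\theta_j:j\in J\}$. For a generic $L\times m$ matrix and sets $J_s\subseteq[m]$ of size at most $L$, indexed by a nonempty finite set $V$,
$$\dim\bigcap_{s\in V}W(J_s)=\max_{P_1\sqcup\dots\sqcup P_k=V}\Big(\sum_{a=1}^k\Big|\bigcap_{s\in P_a}J_s\Big|-(k-1)L\Big). \tag{9}$$

Row scaling preserves these dimensions. We may therefore assume that $\Theta$ satisfies (9) and that any $L$ of its columns are independent.

Condition (C$_L$) implies (C$_{L+1}$). Indeed, in a partition of $V_{L+1}$, the $k'$ parts that meet $V_L$ contribute at most $(k'-1)L$, and each other part contributes at most $L-1$.

*Proof of (a).* Let $(\Theta',\boldsymbol p')$ be a competing decomposition, and define $W'(J)$ from $\Theta'$. Fix a resolved pair. If $\boldsymbol r\perp W'(J_{st})$, then $\boldsymbol r^T\boldsymbol U(x_s,x_t)$ is a sum of at most $m$ products. By Assumption 1, $\boldsymbol r\perp W(J_{st})$. Comparing dimensions gives $W'(J_{st})=W(J_{st})$. Modulo this space,
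$$\sum_{i\in R_{st}}\boldsymbol\theta_i\otimes p_{is}\otimes p_{it}\equiv\sum_{i\in R_{st}}\boldsymbol\theta'_i\otimes p'_{is}\otimes p'_{it}.$$
The reduced $\boldsymbol\theta_i$ are pairwise independent, because $|J_{st}|+2\le L$. Kruskal's theorem and the normalization of densities give
$$\{p'_{is}:i\in R_{st}\}=\{p_{is}:i\in R_{st}\}.$$

Take the union over the resolved pairs containing $s$. We obtain a permutation $\sigma_s$ of $[m]$, fixing $J_s$, with $p'_{\sigma_s(i),s}=p_{is}$ for $i\notin J_s$. The $s$-marginals of the mixtures then give
$$\sum_{i\notin J_s}(\boldsymbol\theta_i-\boldsymbol\theta'_{\sigma_s(i)})p_{is}+\sum_{j\in J_s}\boldsymbol\theta_jp_{js}=\sum_{j\in J_s}\boldsymbol\theta'_jp'_{js}.$$
By linear independence of the $p_{is}$, each coefficient vector on the left lies in $W'(J_s)$. Hence $W'(J_s)=W(J_s)$, and
$$\boldsymbol\theta'_{\sigma_s(i)}\equiv\boldsymbol\theta_i\pmod{W(J_s)}\qquad(i\in[m],\ s\in V_L).$$
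By (C$_L$) and (9), $\bigcap_sW(J_s)=\{0\}$. So each of the finitely many tuples $(\sigma_s)$ determines at most one $\Theta'$. If some $J_s$ is empty, the congruence for that $s$ is an equality. ∎

*Proof of (b).* Define the sets $J_s$ at level $L+1$. They have size at most $L-1$. Since $L+1<L^\dagger$, either $V_{L+1}$ is empty or (C$_{L+1}$) fails. By (9), there is a nonzero $\boldsymbol v\in\mathbb R^L$ that lies in $W(J_s)$ for all $s\in V_{L+1}$.

Choose a nonzero $\boldsymbol c\in\mathbb R^m$ with sum zero, and put $\Theta'=\Theta+\varepsilon\boldsymbol v\boldsymbol c^T$. This matrix is row-stochastic for small $\varepsilon$. We construct matching components in three stages.

*Univariate marginals.* Write $\boldsymbol v=\Theta\boldsymbol b_s$, with $\boldsymbol b_s$ supported on $J_s$ when $s\in V_{L+1}$. Then $\Theta'=\Theta(I+\varepsilon\boldsymbol b_s\boldsymbol c^T)$. Define
$$(p'_{is})_i=(I+\varepsilon\boldsymbol b_s\boldsymbol c^T)^{-1}(p_{is})_i .$$
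These functions have integral one and reproduce $\boldsymbol U(x_s)$ under $\Theta'$. For $s\in V_{L+1}$ and $i\notin J_s$, we have $p'_{is}=p_{is}$. Add $\sum_s(p'_{is}-p_{is})$ to each $p_i$.

*Bivariate marginals.* Adding a function of $(x_s,x_t)$ with both margins zero changes no univariate marginal and no other bivariate marginal. For $i\in R_{st}$, add such a function to make the $(s,t)$-marginal equal to $p'_{is}p'_{it}$. The remaining error in $\boldsymbol U(x_s,x_t)$ has zero margins, and we claim that its values lie in $W'(J_{st})$.

If $|J_{st}|\ge L$, this space is $\mathbb R^L$. Otherwise the pair is resolved at level $L+1$, so $J_s,J_t\subseteq J_{st}$. Then $\boldsymbol v\in W(J_{st})=W'(J_{st})$, and the $(s,t)$-marginals of the components in $R_{st}$ are unchanged. This proves the claim. We remove the error by adding functions with zero margins to the components in $J_{st}$.

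*Higher-order terms.* The remaining error in $\boldsymbol U$ has vanishing bivariate marginals. Apply a right inverse of $\Theta'$ to it, and add the result to the components.

All changes are uniformly $O(\varepsilon)$, so the components remain positive for small $\varepsilon$. They satisfy the required independences, and $\Theta'\boldsymbol p'=\boldsymbol U$. ∎

## Appendix C. Proof of Theorem 4

Put $D=D(\boldsymbol\Delta)$. There are finitely many patterns of size at most $D$. For each, the pairs $(\Theta',\boldsymbol p')$ form a bounded semialgebraic set of dimension at most $D-L$. The points added by taking its closure form a set of smaller dimension [20]. By Lemma 2(a), the true parametrization is an immersion of dimension $D-L$ at almost every point. Hence a generic $\boldsymbol U$ is not the image of any added point.

By Theorem 1(a), the only preimages of $\boldsymbol U$ in these compact closures are relabelings of the truth. Every other pattern of size at most $D$ therefore has its model at positive distance from $\boldsymbol U$. Since $\|\widehat{\boldsymbol U}-\boldsymbol U\|=O_p(n^{-1/2})$, the selected pattern is correct with probability tending to one.

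On that event,
$$\|\widehat\Theta\widehat{\boldsymbol p}-\boldsymbol U\|\le2\|\widehat{\boldsymbol U}-\boldsymbol U\|+1/n.$$
Compactness gives consistency up to relabeling. An immersion has a locally Lipschitz inverse on its image, which gives the stated rate. ∎
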